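# Pruning without Recovery: An Exact Law for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Many pruning methods never restore a connection once they have removed it. Experiments suggest that this is costly at high sparsity, but existing negative results concern particular pruning rules. We determine the cost over all methods built from forward and backward passes, for a neuron with Gaussian input features. Let the neuron keep $k\ll d$ of its $d$ frozen weights to fit $n$ examples, and put $R=k\log(d/k)/n$. Suppose a method makes $o(n)$ backward passes and recovers at most $\varphi k$ of its final connections. We prove that the best attainable relative squared loss is asymptotically

$$\frac{e^{-2\varphi R}}{1+2(1-\varphi)R}.$$

The loss therefore decays like $1/R$ without recovery, and exponentially with any fixed fraction of recovery. The lower bound allows unlimited computation and extends to a class of methods that retrain the weights. We also show that, without recovery, a single pruning step is optimal for every bounded Lipschitz loss.

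## 1 Introduction

A pre-trained network can be specialised to a task by deleting connections and leaving all other weights unchanged. Gao, Colombo and Wang (2021) call this *adapting by pruning*. In their experiments on BERT, they attribute much of its success at high sparsity to *connection recovery*, the return of a connection that was pruned earlier. At 99% sparsity on MNLI, 12.3% of their surviving connections had been recovered, and forbidding recovery hurt performance on every task. They suggest that this exposes a limitation of irreversible methods such as iterative magnitude pruning (IMP; Frankle and Carbin, 2019).

An ablation cannot tell whether the fault lies with one pruning rule or with irreversibility itself. A better importance score or a slower schedule might close the gap. Existence theorems for sub-networks cannot decide the matter either, because every mask can be reached by deletions alone. The question is what a method can learn before it has to commit.

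We answer this question exactly for a neuron with Gaussian features (Table 1). The output of a sparse sub-network consists of a part that the method selected for and a part that is noise. To cancel the noise, the method must first observe it. However, the noise of the final $k$ connections becomes visible only after nearly all the others have been removed. By then, an irreversible method has too few choices left to cancel it.

| Method | Best loss |
|---|---|
| One gradient, one pruning step | $1/(1+2R)$ |
| Any rule and schedule, no recovery | $1/(1+2R)$ |
| Any rule and schedule, fraction $\varphi$ recovered | $e^{-2\varphi R}/(1+2(1-\varphi)R)$ |
| Best $k$-sparse real weights | $e^{-2R}$ |

*Table 1: Limiting relative squared loss at rate $R=k\log(d/k)/n$.*

**Contributions.** Firstly, we prove the law in Table 1, with matching upper and lower bounds for every $\varphi\in[0,1]$ (§3). Reaching loss $\varepsilon$ requires rate $(1/\varepsilon-1)/2$ without recovery and rate $\frac12\log(1/\varepsilon)$ with it.

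Secondly, we find the optimal irreversible performance for every bounded Lipschitz loss, so any Lipschitz head may sit on top of the neuron. One backward pass and one pruning step attain it (§4.1).

Finally, we prove a non-asymptotic separation that allows $n/2$ backward passes (§4.2). When $k$ is a small constant fraction of $n$, enlarging the pre-trained model can reduce the loss like a power of $k/d$ with recovery, but at best like $1/\log(d/k)$ without it.

## 2 Related Work

**Pruning and Regrowth.** Restoring connections is central to dynamic network surgery (Guo et al., 2016) and RigL (Evci et al., 2020). The closest theoretical work is by Ye et al. (2020a). They prove fast rates for greedy forward selection and give counterexamples for the corresponding greedy backward rule, whose search space, they note, shrinks over time. Ye et al. (2020b) obtain exponential rates by greedy selection. Forward and backward rules have also been analysed in sparse regression (Zhang, 2011; Ament and Gomes, 2021). These results concern specified rules. Our lower bound holds on typical instances for every rule with the stated access to the data. To our knowledge, it is the first to give the optimal loss as a function of the amount of recovery.

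**Supermasks & Sparse Regression Codes.** Strong lottery ticket theorems show that accurate masks exist (Malach et al., 2020; Pensia et al., 2020), but they do not restrict how masks are found. Venkataramanan et al. (2014) show that successively selecting Gaussian columns attains Shannon's distortion $e^{-2R}$. The endpoint $\varphi=1$ of our law is essentially their result, and Algorithm 1 is a batched version of their encoder. Our main contribution is the converse for $\varphi<1$.

**Query Lower Bounds.** We condition a Gaussian matrix on adaptive linear measurements, following Bolthausen (2014) and Bayati and Montanari (2011). Related arguments give lower bounds for matrix–vector algorithms (Simchowitz et al., 2018) and first-order methods (Celentano et al., 2020). Montanari and Zhou (2024) and Huang et al. (2026) study which projections of Gaussian data algorithms can find when $n$ and $d$ are proportional. In our setting a constant number of passes suffices to approach the optimum, and the obstruction comes from requiring the masks to be nested.

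## 3 Our Approach

Let $A\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries. Its column $a_j$ holds the feature carried by connection $j$ on the $n$ examples. The pre-trained weights $w\in\mathbb R^d$ and the target $y\in\mathbb R^n\setminus\{0\}$ are deterministic. A mask is a set $S\subseteq[d]$, and $w_S$ denotes $w$ with the entries outside $S$ set to zero. With a trainable output scale $p$, the loss of a weight vector $\beta$ is

$$\mathcal L(\beta)=\min_{p\in\mathbb R}\frac{\|y-pA\beta\|^2}{\|y\|^2}=\sin^2\angle(y,A\beta).\tag{1}$$

This is also the relative population loss of the two-layer linear network $x\mapsto p\sum_j\beta_j\langle a_j,x\rangle$ on the task $x\mapsto\langle y,x\rangle$, for isotropic inputs $x\in\mathbb R^n$.

We define the methods in §3.1, state the law in §3.2, and give an algorithm that attains it in §3.3.

### 3.1 Pruning Methods

A method knows $y$ and $w$, and may use randomness and unlimited computation. It starts from the mask $S=[d]$ and performs a finite adaptive sequence of the following operations.

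- **Mask update:** replace $S$ by any other mask.
- **Forward pass:** observe $Aw_S$.
- **Backward pass:** choose any $z\in\mathbb R^n$ and observe $A^\top z$.

It stops at a mask $K$ with $|K|\le k$ and outputs $\beta=w_K\ne0$. We call this a *frozen* method. It may make at most $T$ backward passes and any number of forward passes.

A connection of $K$ is *recovered* if it was absent from some earlier mask. A method has *recovery $\varphi$* if at most $\varphi k$ connections of $K$ are recovered. An irreversible method has recovery $0$.

One forward and one backward pass give the gradient of any loss of the neuron's outputs, on any minibatch, including the gradient at pruned connections. The class therefore contains the hard-mask version of the algorithm of Gao et al. (2021), with or without recovery, and with any optimiser for its scores. In minibatch training, $T/n$ is the number of epochs divided by the batch size.

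A *retraining* method differs in two ways.

- In a forward pass it chooses a batch $I\subseteq[n]$ and a unit vector $u$ supported on $S$, with $\|u\|_\infty\le B/\sqrt{|S|}$. It observes $(Au)_i+\sigma\xi_i$ for $i\in I$, with fresh standard normal noise $\xi_i$. Each example is used in at most $\nu$ forward passes.
- Its output is any nonzero $\beta$ supported on $K$. This final fit may use all of $A$.

Here $u$ is the normalised current weight vector, so no weight exceeds $B$ times the root mean square of the active weights. The class includes IMP and gradual magnitude pruning (Zhu and Gupta, 2018) when they are run under these conditions.

### 3.2 Loss Analysis

Write $\lambda=\log(d/k)$, with natural logarithms. "With high probability" (w.h.p.) means with probability tending to one.

**Assumption 1.** *As $n\to\infty$, we have $k\to\infty$, $d/k\to\infty$, $k\lambda/n\to R\in(0,\infty)$ and $T=o(n)$. The empirical law of the $|w_j|$ converges in Wasserstein-2 distance to a law whose support contains an interval $(0,a)$. For retraining methods, $\nu,B,1/\sigma\ge1$ and $\nu B^2/\sigma^2=(d/k)^{o(1)}$.*

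Typical Gaussian or uniform weights satisfy the condition on $w$. Define

$$D(R,\varphi)=\frac{e^{-2\varphi R}}{1+2(1-\varphi)R}.$$

**Theorem 1.** *Let Assumption 1 hold, and fix $\varphi\in[0,1]$ and $\varepsilon>0$.*

*(a) Every frozen or retraining method with recovery $\varphi$ has $\mathcal L(\beta)\ge D(R,\varphi)-\varepsilon$ w.h.p.*

*(b) Some frozen method with recovery $\varphi$ has $\mathcal L(\beta)\le D(R,\varphi)+\varepsilon$ w.h.p. Its number of passes does not depend on $n$.*

*(c) W.h.p., every $k$-sparse $\beta\in\mathbb R^d$ has $\mathcal L(\beta)\ge D(R,1)-\varepsilon$.*

All proofs are in the Supplementary Material. Part (c) is the usual counting converse. Together with (b), it says that frozen weights with full recovery match the best fine-tuned weights of the same sparsity.

For (a), we stop the method shortly before the combined output of its never-pruned survivors becomes visible. At that moment the normalised output is $U+Z$, where $U$ is already determined and $Z$ is fresh Gaussian noise. Only $e^{o(n)}$ choices of these survivors remain, which is too few to alter $Z$. If there are $(1-\varphi)k$ of them, all earlier selection yields at most $\|U\|^2\approx2(1-\varphi)Rn$. This gives the denominator of $D$. The roughly $e^{\varphi Rn}$ choices of recovered connections give the numerator.

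### 3.3 Prune and Recover Algorithm

Choose positive rates $r_1,\dots,r_m$ with sum $R$, and set

$$D_0=1,\qquad D_t=\frac{D_{t-1}}{1+2r_t},\qquad \omega_t=\frac{a\sqrt{D_{t-1}}}{1+2r_t},\qquad p=\frac1a\sqrt{\frac{2R}{k}}.$$

Take disjoint pools $\mathcal P_t\subseteq[d]$ of size $de^{-o(\lambda)}$ on which $|w_j|=\omega_t+o(1)$. They exist because each fixed neighbourhood of $\omega_t$ contains a positive fraction of the magnitudes, and we may shrink the neighbourhoods arbitrarily slowly.

> **Algorithm 1: Prune and Recover**
>
> **Inputs:** $y$ scaled to $\|y\|^2=n$; weights $w$; rates $r_t$; pools $\mathcal P_t$.
>
> **Pruning:** Set $e_0=y$. For $t=1,\dots,m$:
> 1. Obtain $A^\top e_{t-1}$ by a backward pass.
> 2. Let $K_t$ be the $\lfloor kr_t/R\rfloor$ connections of $\mathcal P_t$ with the largest $\operatorname{sign}(w_j)\langle a_j,e_{t-1}\rangle$.
> 3. Set $S=K_1\cup\dots\cup K_t$, and obtain $e_t=y-pAw_S$ by a forward pass.
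>
> **Output:** the mask $S$.

The first round prunes, and each later round recovers connections. We show that the limiting loss is at most $\prod_t(1+2r_t)^{-1}$. Taking $r_1=(1-\varphi)R$ and dividing the remaining rate finely gives Theorem 1(b).

## 4 Further Analysis

### 4.1 Other Losses

Let the labels $y_i$ lie in a fixed finite set, with empirical frequencies converging to a law $\pi$ of full support. Let each $\ell(y,\cdot)$ be bounded and Lipschitz, and put

$$\mathcal L_\ell(\beta)=\frac1n\sum_{i=1}^n\ell\!\left(y_i,\frac{(A\beta)_i}{\|\beta\|}\right),\qquad V_\ell(R)=\inf_{\mathbb EU^2\le2R}\mathbb E\,\ell(Y,U+G).$$

The infimum is over joint laws of $(Y,U)$ with $Y\sim\pi$, and $G\sim N(0,1)$ is independent of $(Y,U)$.

**Theorem 2.** *Let Assumption 1 hold and fix $\varepsilon>0$. Every frozen or retraining method with recovery $0$ has $\mathcal L_\ell(\beta)\ge V_\ell(R)-\varepsilon$ w.h.p. A frozen method with one backward pass and one mask update achieves $\mathcal L_\ell(\beta)\le V_\ell(R)+\varepsilon$ w.h.p.*

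*For labels $\pm1$, the same statements hold for the fraction of examples with $y_i(A\beta)_i\le0$. The optimal value is then $\Phi(-\sqrt{2R})$, where $\Phi$ is the standard normal distribution function.*

In this regime, gradual schedules and retraining therefore gain nothing over a single pruning step unless connections can return.

### 4.2 Model Size

The next result does not need Assumption 1, and it allows $R$ to grow with $d$.

**Theorem 3.** *There is an absolute constant $\lambda_0\ge1$ such that the following holds. Suppose $1\le k\le n/100$, $\lambda\ge\lambda_0$ and $\log d\le n/400$. Put $R=k\lambda/n$.*

*(a) Suppose any $k$ weights carry at most half of $\|w\|^2$. Then every frozen method with recovery $0$ and $T\le n/2$ satisfies, with probability at least $1-3e^{-n/400}$,*

$$\mathcal L(\beta)\ge\frac1{2+45R}.$$

*(b) Suppose the $w_j$ are i.i.d. standard normal and independent of $A$. Then some frozen method with recovery, using at most $R/16$ passes of each kind, satisfies with the same probability*

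$$\mathcal L(\beta)\le2e^{-R/40}.$$

Gaussian weights satisfy the hypothesis of (a) w.h.p. as $d/k\to\infty$. For $k=\lfloor n/100\rfloor$, the two bounds take the forms $c/\log(d/k)$ and $2(k/d)^{c}$. Most of the benefit of a larger pre-trained model is thus available only through recovery.

### 4.3 Role of the Assumptions

**Backward Passes.** With $n$ backward passes, a method can read $A$, simulate Algorithm 1 in memory, and then prune once. Some bound on $T$ is therefore necessary, and Theorem 3(a) is within a factor of two of the largest possible one.

**Retraining.** With unrestricted weights, a method could set a weight to zero and later revive it without changing the mask. With noiseless passes, it could do the same by subtracting two nearby queries. The bound $B$ and the noise $\sigma$ exclude these forms of recovery.

**Compression.** For frozen methods, Theorem 1 also holds when the target is the dense neuron's own output, $y=Aw$ (Supplement E).

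**Scope.** The results concern one neuron with independent Gaussian features. They do not cover noiseless IMP, methods that read the Hessian or the feature matrix directly, or methods that use a second neuron on the same inputs as a probe. They make no numerical prediction for BERT.

## 5 Conclusion

We determined how much connection recovery is worth in a Gaussian model of adapting by pruning. At high sparsity, no irreversible method in the classes studied improves on a single pruning step. Recovering any fixed fraction of the connections changes the decay of the loss from $1/R$ to exponential, and full recovery matches the best sparse fine-tuning. In this model, the limitation suggested by Gao et al. (2021) is caused by irreversibility itself. Correlated features and many jointly pruned neurons remain open.

# Supplementary Material

## A What a Method Can Learn

Under Assumption 1, $k=o(n)$ and $\log d=\lambda+\log k=o(n)$. All $o(\cdot)$ terms below are uniform over the indices involved. When a statement holds w.h.p. for every fixed tolerance, we let the tolerance tend to zero slowly.

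Choose integers $M\to\infty$ with $\log M=o(\lambda)$, subject to one further condition.

- For a frozen method, require $M\|w_J\|^2\le\|w\|^2$ whenever $|J|\le k$. This is possible because the $w_j^2$ are uniformly integrable, have a positive limiting mean, and $k/d\to0$.
- For a retraining method, require $M\ge\nu B^2/\sigma^2$.

Put $h=M^2k+1$, so that $h\le d$ for large $n$. Put $\eta=T/n+4/M$, so that $\eta\to0$.

### A.1 Nets

For each $J\subseteq[d]$ with $1\le|J|\le k$, fix a $1/M$-net of the unit sphere of $\mathbb R^J$ with at most $(3M)^k$ points. Each *net vector* $v$ carries its label $J(v)=J$, and we set $J(0)=\emptyset$. For $1\le j\le k$,

$$\#\{v:|J(v)|\le j\}\le(ed/j)^j(3M)^k\le e^{j\lambda+o(n)}.\tag{2}$$

**Lemma 1.** *There are $c,C>0$, depending only on $R$, such that w.h.p. $c\sqrt n\le\|A\beta\|\le C\sqrt n$ for all $k$-sparse unit vectors $\beta$.*

*Proof.* For $g\sim N(0,I_n)$, we have $\Pr(\|g\|>\sqrt n+t)\le e^{-t^2/2}$ and $\Pr(\|g\|\le\delta\sqrt n)\le(\delta\sqrt e)^n$. Take $t^2=2(R+1)n$ and $\delta=e^{-R-1}$. By (2), w.h.p. every net vector satisfies $\delta\sqrt n\le\|Av\|\le\sqrt n+t$. Every submatrix of at most $k$ columns then has norm at most $(\sqrt n+t)/(1-1/M)$. Approximating $\beta$ by a net vector changes $\|A\beta\|$ by $o(\sqrt n)$, which gives the lower bound. ∎

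### A.2 Stopping the Method

The *intact set* at a given time is the intersection of all masks so far. Let $K^\circ\subseteq K$ be the intact set when the method stops, so $K\setminus K^\circ$ is the set of recovered connections. For the analysis, append one last update to the empty mask.

For $0\le s\le d$, stop at the first moment when the intact set has size at most $s$. Pad it to size exactly $s$ with the lowest-indexed connections that have just left it, and call the result $N_s$. These sets have three properties.

- They are nested: $N_0\subset N_1\subset\dots\subset N_d=[d]$.
- $N_{|K^\circ|}=K^\circ$.
- Every pass made before the stopping moment used a mask containing $N_s$.

Let $\mathcal F_s$ be generated by the method's random seed, its observations up to this moment, and all columns $a_j$ with $j\notin N_s$. In the frozen case, include $Aw_{N_s}$ as well.

These observations are adaptively chosen linear measurements of a Gaussian family, namely $A$ and the forward noise. By induction on the measurements, the conditional law is the Gaussian law obtained by treating the realised queries as fixed. For a fixed unit vector $v$, we may therefore write

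$$Av\mid\mathcal F_s\sim N(U_{s,v},\Sigma_{s,v}),\qquad0\preceq\Sigma_{s,v}\preceq I.$$

Let $P$ project onto the span of the backward queries made so far. Let $\Pi$ project onto the span of $w_{N_s}$.

**Lemma 2.** *Let $v$ be a $k$-sparse unit vector. On the event that $v$ is supported in $N_s$,*

$$\operatorname{tr}(I-\Sigma_{s,v})\le\begin{cases}T+n\|\Pi v\|^2&\text{for a frozen method},\\[2pt] T+n\nu B^2k/(\sigma^2s)&\text{for a retraining method}.\end{cases}$$

*Proof.* Treat the queries as fixed. Suppose $W$ is a linear function of the Gaussian family that is uncorrelated with every measurement. Then $W$ is centred and independent of the measurements, so

$$\operatorname{tr}(I-\Sigma_{s,v})=\mathbb E\big\|\mathbb E[Av-W\mid\text{measurements}]\big\|^2\le\mathbb E\|Av-W\|^2.$$

We take $W=(I-P)(Av-\zeta)$ for a suitable $\zeta$. The right side is then $\mathbb E\|PAv\|^2+\mathbb E\|(I-P)\zeta\|^2\le T+\mathbb E\|\zeta\|^2$.

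In the frozen case, take $\zeta=A\Pi v$, so that $\mathbb E\|\zeta\|^2=n\|\Pi v\|^2$. The vector $v-\Pi v$ is supported in $N_s$ and is orthogonal to $w_S$ for every $S\supseteq N_s$. Hence $W$ is uncorrelated with the forward measurements and the revealed columns. The factor $I-P$ makes it uncorrelated with the backward measurements.

In the retraining case, let pass $t$ use the vector $u_t$, batch $I_t$ and noise $\xi_t$. Take

$$\zeta_i=\sigma^{-1}\sum_{t:\,i\in I_t}\langle u_t,v\rangle\,\xi_{t,i}.$$

For $i\in I_t$, the covariance of $(Av-\zeta)_i$ with $(Au_t)_i+\sigma\xi_{t,i}$ is $\langle u_t,v\rangle-\langle u_t,v\rangle=0$. Different rows are independent, so $W$ is uncorrelated with all forward measurements. The revealed columns and backward measurements are handled as before. Finally, $\langle u_t,v\rangle^2\le kB^2/s$, and each row occurs in at most $\nu$ passes. ∎

### A.3 Hidden Pairs

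Let $H_s$ consist of the $\min(s,h)$ connections of $N_s$ with the largest $|w_j|$, with ties broken by index. For a net vector $v$, call $(s,v)$ *hidden* if

$$J(v)\subseteq H_s\quad\text{and}\quad\operatorname{tr}(I-\Sigma_{s,v})\le\eta n.$$

This event belongs to $\mathcal F_s$. On every outcome,

$$\#\{\text{hidden pairs}\}\le d\,(eh/k)^k(3M)^k=e^{o(n)}.\tag{3}$$

**Lemma 3.** *On every outcome of a method with recovery $\varphi$, there are an index $s$, numbers $c_1,c_2\in[0,1]$, and vectors $v,v'$, each a net vector or zero, such that:*

1. *$\|\beta/\|\beta\|-c_1v-c_2v'\|=O(M^{-1/2})$;*
2. *$J(v)\subseteq K\cap N_s$, $J(v')\subseteq K\setminus N_s$ and $|J(v')|\le\varphi k$;*
3. *either $v=0$ or $(s,v)$ is hidden.*

*Proof.* In the retraining case, take $s=h$. In the frozen case, take the smallest $s$ with $\|w_{N_s}\|^2\ge M\|w_K\|^2$. In both cases $s\ge|K^\circ|$, so $K^\circ\subseteq N_s$ and every connection of $K\setminus N_s$ is recovered.

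Put $J=K\cap H_s$ and $J'=K\setminus N_s$. Let $v$ and $v'$ be net approximations to the directions of $\beta_J$ and $\beta_{J'}$, or zero if the corresponding part vanishes. Put $c_1=\|\beta_J\|/\|\beta\|$ and $c_2=\|\beta_{J'}\|/\|\beta\|$. This gives item 2.

In the retraining case, $H_s=N_s$ gives item 1, and Lemma 2 gives item 3.

In the frozen case, $\|w_{N_{s-1}}\|^2<M\|w_K\|^2$. Hence at most $h$ connections of $N_s$ satisfy $w_j^2>\|w_K\|^2/(Mk)$, and all of them lie in $H_s$. The omitted connections $K\setminus(J\cup J')$ therefore carry squared weight at most $\|w_K\|^2/M$. This gives item 1. If $v\neq0$, then

$$\|\Pi v\|\le\frac{\|w_J\|}{\|w_{N_s}\|}+\frac1M\le\frac2{\sqrt M},$$

and Lemma 2 gives item 3. ∎

**Lemma 4.** *W.h.p., every hidden pair satisfies $\|U_{s,v}\|^2\le2|J(v)|\lambda+o(n)$.*

*Proof.* Fix $(s,v)$, drop the subscripts, and put $\theta=1-\sqrt\eta$. Unconditionally, $\mathbb Ee^{\theta\|Av\|^2/2}=(1-\theta)^{-n/2}$. Conditionally,

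$$\mathbb E\big[e^{\theta\|Av\|^2/2}\mid\mathcal F_s\big]=\frac{\exp\big(\frac\theta2U^\top(I-\theta\Sigma)^{-1}U\big)}{\det(I-\theta\Sigma)^{1/2}}\ge\frac{e^{\theta\|U\|^2/2}}{\det(I-\theta\Sigma)^{1/2}}.$$

Applying $\log(1+x)\le x$ to each eigenvalue gives

$$\log\det(I-\theta\Sigma)\le n\log(1-\theta)+\frac{\theta}{1-\theta}\operatorname{tr}(I-\Sigma).$$

Combining these facts,

$$\mathbb E\big[\mathbf 1_{\{(s,v)\text{ hidden}\}}\,e^{\theta\|U\|^2/2}\big]\le e^{\sqrt\eta\,n/2}=e^{o(n)}.$$

Apply Markov's inequality and take a union bound over $s\le d$, over $j\le k$, and over the net vectors with $|J(v)|=j$. By (2), w.h.p. all hidden pairs satisfy $\theta\|U\|^2/2\le|J(v)|\lambda+o(n)$. Since $k\lambda=O(n)$ and $\theta\to1$, the claim follows. ∎

Let $g\sim N(0,I_n)$ be independent of everything else, and define

$$Z_{s,v}=Av-U_{s,v}+(I-\Sigma_{s,v})^{1/2}g.$$

Given $\mathcal F_s$, this vector is exactly $N(0,I_n)$.

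We use the following *hidden union bound*. Suppose each pair $(s,v)$ has a bad event whose probability given $\mathcal F_s$ is at most $e^{-cn}$ whenever the pair is hidden. Then the probability that some hidden pair is bad is at most

$$e^{-cn}\sum_{s,v}\Pr\big((s,v)\text{ hidden}\big)\le e^{-cn+o(n)},$$

by (3).

**Lemma 5.** *W.h.p., every hidden pair satisfies*

$$\|Av-U-Z\|=o(\sqrt n),\qquad\|Z\|^2=n+o(n),\qquad\|U+Z\|^2\le n+2|J(v)|\lambda+o(n).$$

*Proof.* Fix $\delta>0$. Given $\mathcal F_s$, Gaussian concentration shows that each of the following fails with exponentially small probability on a hidden pair:

$$\|(I-\Sigma)^{1/2}g\|\le(\sqrt\eta+\delta)\sqrt n,\qquad\big|\|Z\|^2-n\big|\le\delta n,\qquad|\langle U,Z\rangle|\le\delta\sqrt n\,\|U\|.$$

Apply the hidden union bound and Lemma 4. ∎

## B Proof of Theorem 1

### B.1 Lower Bounds

Let $\psi$ be the angle between a standard Gaussian vector in $\mathbb R^n$ and a fixed subspace of dimension at most three. Then

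$$\mathbb E(\sin\psi)^{-(n-4)}=O(n^{3/2}).\tag{4}$$

To see this, enlarge the subspace to dimension three, which can only decrease $\psi$. Then $\sin^2\psi$ has law $\mathrm{Beta}(\frac{n-3}2,\frac32)$, and the expectation equals $\mathrm B(\frac12,\frac32)/\mathrm B(\frac{n-3}2,\frac32)$.

For a net vector $v'$, let $\psi_1$ be the angle between $Av'$ and the line through $y$. Put $\psi_1=\pi/2$ if $v'=0$. By (2), (4) and Markov's inequality, w.h.p. every $v'$ satisfies

$$\sin^2\psi_1\ge\exp\big(-2|J(v')|\lambda/n-o(1)\big).\tag{5}$$

By Lemma 1, passing from a sparse unit vector to its net approximation changes the angle by $o(1)$. This proves (c).

For (a), fix $s$, a net vector $v$, and a vector $v'$ that is a net vector or zero. Let $\psi_2$ be the angle between $Z_{s,v}$ and $\operatorname{span}(y,U_{s,v},Av')$. Define

$$\mathcal E_{s,v,v'}=\{(s,v)\text{ is hidden and }J(v')\cap N_s=\emptyset\}.$$

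This event lies in $\mathcal F_s$, and on it $Av'$ is $\mathcal F_s$-measurable. Apply (4) conditionally to $Z_{s,v}$, then use (3), and then apply (4) to $Av'$. For each fixed $v'$, this gives

$$\mathbb E\sum_{s,v}\frac{\mathbf 1_{\mathcal E_{s,v,v'}}}{(\sin\psi_1\sin\psi_2)^{n-4}}\le O(n^{3/2})\,\mathbb E\,\frac{\#\{\text{hidden pairs}\}}{(\sin\psi_1)^{n-4}}\le e^{o(n)}.$$

By Markov's inequality and (2), w.h.p. every triple for which $\mathcal E_{s,v,v'}$ occurs satisfies

$$\sin^2\psi_1\,\sin^2\psi_2\ge\exp\big(-2|J(v')|\lambda/n-o(1)\big).\tag{6}$$

Now take the triple supplied by Lemma 3. Put $\varphi'=|J(v')|/k$, so that $\varphi'\le\varphi$ and $|J(v)|\le(1-\varphi')k$.

If $v=0$, then (5) and Lemma 1 give $\mathcal L(\beta)\ge e^{-2\varphi R}-o(1)$, which suffices.

Otherwise, put $x=U_{s,v}+Z_{s,v}$, and let $Q$ project onto the orthogonal complement of $Av'$. Then

$$\begin{aligned}
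\frac{\operatorname{dist}(y,\operatorname{span}(x,Av'))^2}{\|y\|^2}
&=\sin^2\psi_1\cdot\sin^2\angle(Qy,Qx)\\
&=\sin^2\psi_1\cdot\frac{\operatorname{dist}(x,\operatorname{span}(y,Av'))^2}{\|Qx\|^2}\\
&\ge\sin^2\psi_1\,\sin^2\psi_2\cdot\frac{\|Z_{s,v}\|^2}{\|x\|^2}\\
&\ge D(R,\varphi')-o(1).
\end{aligned}$$

The first inequality adds $U_{s,v}$ to the span and uses $\|Qx\|\le\|x\|$. The second uses (6) and Lemma 5.

The error vector in Lemma 3 is supported in $K$. By Lemmas 1 and 5, the vector $A\beta/\|\beta\|$ therefore lies within $o(\sqrt n)$ of $\operatorname{span}(x,Av')$, and it has norm at least $c\sqrt n$. Hence $\mathcal L(\beta)\ge D(R,\varphi')-o(1)$. Finally,

$$\partial_\varphi\log D=-2R+\frac{2R}{1+2(1-\varphi)R}\le0,$$

so $D(R,\varphi')\ge D(R,\varphi)$. This proves (a). ∎

### B.2 Upper Bound

**Lemma 6.** *Fix $r\in(0,R]$ and $\omega>0$. Let $\mathcal P$ be a pool of size $de^{-o(\lambda)}$ on which $|w_j|=\omega+o(1)$. Let $\hat z$ be a unit vector independent of the columns in $\mathcal P$. Let $J$ contain the $k'=\lfloor kr/R\rfloor$ connections of $\mathcal P$ with the largest scores $\gamma_j=\operatorname{sign}(w_j)\langle a_j,\hat z\rangle$. Then there is $g\sim N(0,I_n)$, independent of $\hat z$, such that w.h.p.*

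$$\Big\|\frac{Aw_J}{\|w_J\|}-\sqrt{2rn}\,\hat z-g\Big\|=o(\sqrt n).$$

*Proof.* Given $\hat z$, the scores are independent standard normals. For fixed $\delta\in(0,1)$, the number of scores above $(1-\delta)\sqrt{2\lambda}$ is binomial, and its mean divided by $k$ tends to infinity. So w.h.p. all selected scores exceed this level.

In the other direction, the selected scores sum to at most $k'\sqrt{2\lambda}+\sum_{j\in\mathcal P}(\gamma_j-\sqrt{2\lambda})_+$. The last sum has expectation at most $de^{-\lambda}=k$. The component of $Aw_J/\|w_J\|$ along $\hat z$ is therefore, w.h.p.,

$$(1+o(1))\sqrt{2k'\lambda}=(1+o(1))\sqrt{2rn}.$$

The components of the columns orthogonal to $\hat z$ are independent of the scores. Hence the orthogonal component of $Aw_J/\|w_J\|$ is standard Gaussian on $\hat z^\perp$. Adding an independent standard normal multiple of $\hat z$ gives $g$. ∎

In Algorithm 1, $e_{t-1}$ depends only on columns in earlier pools, so Lemma 6 applies to round $t$. The parameters satisfy

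$$p\|w_{K_t}\|\to\frac{\sqrt{2r_tD_{t-1}}}{1+2r_t}.$$

Suppose $\|e_{t-1}\|^2/n\to D_{t-1}$ in probability. Up to an error of norm $o(\sqrt n)$, we then have w.h.p.

$$e_t=\frac{e_{t-1}-\sqrt{2r_tD_{t-1}}\;g}{1+2r_t}.$$

Thus $\|e_t\|^2/n\to D_{t-1}(1+2r_t)/(1+2r_t)^2=D_t$. By induction, $\mathcal L(\beta)\le D_m+o(1)$ w.h.p.

Use one round of rate $(1-\varphi)R$ followed by $q$ rounds of rate $\varphi R/q$, omitting rounds of rate zero. At most $\varphi k$ connections are recovered, and

$$D_m=\frac{(1+2\varphi R/q)^{-q}}{1+2(1-\varphi)R}.$$

This tends to $D(R,\varphi)$ as $q\to\infty$, so a large fixed $q$ proves (b). ∎

## C Proof of Theorem 2

**Lower bound.** Section A makes no use of the form of the labels or the loss. With $\varphi=0$, Lemma 3 has $v'=0$, and so $v\ne0$ and $c_1=1-o(1)$. By Lemmas 1, 4 and 5, w.h.p. some hidden pair satisfies

$$\big\|A\beta/\|\beta\|-U_{s,v}-Z_{s,v}\big\|=o(\sqrt n),\qquad\|U_{s,v}\|^2\le(2R+o(1))n.$$

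Given $\mathcal F_s$, the coordinates of $Z_{s,v}$ are independent. Hoeffding's inequality, the hidden union bound and the Lipschitz property of $\ell$ give, w.h.p.,

$$\mathcal L_\ell(\beta)\ge\frac1n\sum_i\mathbb E_G\,\ell\big(y_i,(U_{s,v})_i+G\big)-o(1).$$

Consider the empirical law of the pairs $(y_i,(U_{s,v})_i)$. Reweight the labels by factors $1+o(1)$ so that their law is $\pi$. Then shrink the second coordinate by a factor $1-o(1)$ so that its second moment is at most $2R$. The resulting law is feasible for $V_\ell(R)$, and the objective has changed by $o(1)$. This proves the lower bound.

**Upper bound.** Choose a feasible $(Y,U)$ within $\varepsilon/2$ of the infimum. After a small perturbation if necessary, $\mathbb EU^2=2r$ with $0<r\le R$. Draw the $z_i$ independently from the law of $U$ given $Y=y_i$, so that $\|z\|^2/n\to2r$ in probability.

Make one backward pass with $z$, and keep the set $J$ of Lemma 6 with $\hat z=z/\|z\|$ and $\omega=a/2$. The normalised output is within $o(\sqrt n)$ of $z+g$, where $g$ is standard Gaussian given $z$. The law of large numbers gives the bound.

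**Classification.** Bound the 0–1 loss above and below by Lipschitz functions with values in $[0,1]$ that differ from it only on an interval of length $\delta$. Given $(Y,U)$, the density of $U+G$ is at most one, so these replacements change the infimum by at most $\delta$.

It remains to minimise $\mathbb E\,\Phi(-YU)$ subject to $\mathbb EU^2\le2R$. The function $t\mapsto\Phi(-\sqrt t)$ is convex and decreasing, so

$$\mathbb E\,\Phi(-YU)\ge\mathbb E\,\Phi(-|U|)\ge\Phi(-\sqrt{2R}).$$

Equality holds for $U=\sqrt{2R}\,Y$. ∎

## D Proof of Theorem 3

**Part (a).** The hypotheses imply $n\ge400$. We use Gordon's theorem (Gordon, 1988) in the following form. Let $\Gamma$ be a standard Gaussian matrix with $n'$ rows, let $\mathcal S$ be a finite set of unit vectors, and let $g$ be a standard Gaussian vector. Then, with probability at least $1-e^{-t^2/2}$,

$$\min_{u\in\mathcal S}\|\Gamma u\|\ge\sqrt{n'-1}-\mathbb E\max_{u\in\mathcal S}\langle g,u\rangle-t.\tag{7}$$

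The definitions of $N_s$, $\mathcal F_s$, $P$ and $\Pi$ in §A.2 do not use Assumption 1. Fix $s\ge1$ and write $N=N_s$. Once the columns outside $N$ are known, the measurements of the submatrix $A_N$ amount to $PA_N$ and $A_N\Pi$. Given $\mathcal F_s$, it therefore has the law of

$$PA_N+(I-P)A_N\Pi+(I-P)\tilde A(I-\Pi),$$

where $\tilde A$ is a fresh standard Gaussian matrix.

Let $Q$ project onto the orthogonal complement of $y$, $Aw_N$ and the range of $P$. It is $\mathcal F_s$-measurable and has rank $n'\ge n/2-2$. Conditionally, $QA_N$ has the law of $Q\tilde A(I-\Pi)$.

Let $j^*$ index a weight of largest magnitude in $N$, and put $N'=N\setminus\{j^*\}$. Let $\mathcal J_s$ be the family of sets $J\subseteq N$ such that

$$|J|\le k,\qquad w_J\ne0,\qquad\|w_{N'}\|^2\le2\|w_J\|^2\le\|w_N\|^2.$$

The final mask $K$ belongs to $\mathcal J_s$ when $s$ is the smallest index with $\|w_{N_s}\|^2\ge2\|w_K\|^2$. This index exists by the hypothesis on $w$. It exceeds $|K|$ because $N_{|K|}=K$, and it satisfies $\|w_{N'}\|\le\|w_{N_{s-1}}\|$.

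For $J\in\mathcal J_s$, put $u_J=(I-\Pi)w_J/\|w_J\|$. Then $\|u_J\|^2=1-\|w_J\|^2/\|w_N\|^2\ge1/2$. By Cauchy–Schwarz,

$$\frac{|\langle g,w_J\rangle|}{\|w_J\|}\le|g_{j^*}|+\frac{\sqrt k\,\big(\sum_{j\in N'}g_j^2w_j^2\big)^{1/2}}{\|w_J\|}.$$

The expected maximum of the left side over $\mathcal J_s$ is thus at most $1+\sqrt{2k}$. By Jensen's inequality, replacing $g$ by $(I-\Pi)g$ does not increase it. Consequently,

$$\mathbb E\max_{J\in\mathcal J_s}\big\langle g,u_J/\|u_J\|\big\rangle\le\sqrt2+2\sqrt k.$$

Apply (7) with $t=0.1\sqrt n$. For $n\ge400$ we have $\sqrt{n/2-3}-\sqrt2\ge0.6\sqrt n$, and also $2\sqrt k\le0.2\sqrt n$. Take a union bound over $s$. Except with probability $de^{-n/200}\le e^{-n/400}$,

$$\frac{\operatorname{dist}(Aw_K,\operatorname{span}(y))^2}{\|w_K\|^2}\ge\frac{\|QAw_K\|^2}{\|w_K\|^2}\ge\frac{(0.3\sqrt n)^2}{2}=0.045\,n.$$

There are at most $e^{k(\lambda+1)}$ possible final masks. By the Gaussian tail bound, except with probability $2e^{-n/100}$, all of them satisfy

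$$\frac{\langle Aw_K,y\rangle^2}{\|w_K\|^2\|y\|^2}\le2k(\lambda+1)+\frac n{50}\le(2R+0.04)\,n.$$

Therefore $\mathcal L(w_K)\ge0.045/(0.085+2R)\ge1/(2+45R)$. ∎

**Part (b).** Put $b=\lceil16n/\lambda\rceil\le17n/\lambda$ and $m=\lfloor k/b\rfloor$. Then $R/17-1\le m\le R/16\le\lambda/1600$. If $m=0$, the claimed bound exceeds one, so assume $m\ge1$.

Take $m$ disjoint blocks of $\lfloor d/m\rfloor\ge be^\lambda/2$ connections each. Rescale $y$ to norm $2b\sqrt\lambda$, and start with residual $e=y$. Each round uses a new block and proceeds as follows.

1. Set $\omega=\|e\|/(4b\sqrt\lambda)$ and make a backward pass with $e$.
2. Call a connection $j$ of the block *suitable* if $|w_j|\in[\omega,2\omega]$ and $\operatorname{sign}(w_j)\langle a_j,e\rangle/\|e\|\in[\sqrt\lambda,2\sqrt\lambda]$.
3. Select the first $b$ suitable connections. Set the mask $S$ to all connections selected so far, and obtain $e=y-Aw_S$ by a forward pass.

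Stop as soon as $\|e\|^2\le(5/8)^m\|y\|^2$, or after $m$ rounds. If a block has too few suitable connections, output any admissible mask.

As long as all earlier rounds have decreased the residual, a round starts with $\frac12e^{-\lambda/100}\le\omega\le\frac12$. The new block is independent of $e$. For large $\lambda_0$, each of its connections is therefore suitable independently with probability at least $e^{-0.6\lambda}$. The expected number of suitable connections is at least $be^{0.4\lambda}/2\ge2b\lambda\ge32n$. By Chernoff's bound, fewer than $b$ are suitable with probability at most $e^{-4n}$.

The newly selected sum has a component along $e$ between $\|e\|/4$ and $\|e\|$. Its orthogonal component is Gaussian with variance at most $4\omega^2b$ in each direction. Except with probability $e^{-n/2}$, that component has norm at most $4\omega\sqrt{bn}\le\|e\|/4$. The round thus multiplies $\|e\|^2$ by at most $9/16+1/16=5/8$.

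The total failure probability is at most $2me^{-n/2}\le3e^{-n/400}$. Otherwise, $\mathcal L(\beta)\le(5/8)^m\le2e^{-R/40}$. ∎

## E The Dense Neuron as Target

Put $u=w/\|w\|$ and $g=Au$, so that the target is proportional to $g$. For an independent $g'\sim N(0,I_n)$, the matrix

$$A'=A+(g'-g)u^\top$$

is standard Gaussian and independent of $g$, and $A'u=g'$. Given $g$ and $g'$, any pass on either matrix can be simulated by the same pass on the other.

A frozen method on $A'$ with target $g$ learns $g'$ from one forward pass at the initial full mask. Conversely, a method on $A$ knows $g$ and can draw $g'$ itself. Methods for the two problems can therefore simulate each other with the same masks and the same number of backward passes.

For every $k$-sparse unit vector $\beta$, w.h.p.

$$\|(A-A')\beta\|\le\|g-g'\|\max_{|J|\le k}\|u_J\|=o(\sqrt n).$$

By Lemma 1, the two losses differ by $o(1)$. Applying Theorem 1 to $A'$, conditionally on $g$, proves the claim. ∎
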